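\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,noline]{algorithm2e}
\usepackage{hyperref}

\title{Twenty Questions with Subsequences: String Reconstruction Near the Information-Theoretic Bound for Every Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Twenty Questions with Subsequences}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask how many adaptive yes/no subsequence queries are needed to reconstruct a string $S$, of unknown length $n$ over $\sigma$ letters, when something is known about $S$ beforehand. We show that these queries are nearly as informative as arbitrary yes/no questions. For every known prior $\mu$, a deterministic algorithm, with unrestricted computation, reconstructs each $S$ in the support of $\mu$ using
\[
(1+o(1))\lg\frac1{\mu(S)}+O(\sigma^2\lg^5 n)
\]
queries. The $o(1)$ term vanishes as $n$ grows, uniformly in $\mu$ and $\sigma$, and the leading constant is optimal. Hence every class $\mathcal C$ of length-$n$ strings with $\lg|\mathcal C|=\omega(\sigma^2\lg^5n)$ has query complexity $(1+o(1))\lg|\mathcal C|$. The theorem applies to periodic strings with edit errors, to coverable strings, and to any lossless compressor. For every fixed alphabet, we also reconstruct general strings in polynomial time with $n\lg\sigma+O(\sqrt n\lg^4n)$ queries. Earlier bounds had leading term $n\lceil\lg\sigma\rceil$.
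\end{abstract}

\section{Introduction}

In \emph{exact learning}, a hidden object has to be identified, without error, from the answers to queries~\cite{angluin}. Picture two players, Alice and Bob, who each play twenty questions to find the same secret string $S$. They start with the same hint: perhaps $S$ is almost periodic, or compresses well, or appears on a given list. Bob may ask any yes/no question at all. Alice may only ask \emph{subsequence queries}: she names a string $X$ and is told whether $X$ can be obtained by deleting letters from $S$. How far behind Bob must she finish?

We model the hint as a \emph{prior}, that is, nonnegative weights $\mu(X)$ on strings, with total at most $1$. Bob can finish in $\lceil\tau\rceil$ questions, where $\tau=\lg(1/\mu(S))$. Conversely, if one of his strategies spends $q(X)$ questions on each string $X$, then $2^{-q(X)}$ is a prior, by Kraft's inequality. So matching $\tau$ for every prior amounts to matching every strategy of Bob's.

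There is reason to expect Alice to lose a constant factor. To keep up, nearly all her queries must split the remaining possibilities nearly evenly. But the natural queries test one local feature of $S$, or a conjunction of such features, and under a given prior they may all be biased. We show that she can keep up nevertheless, apart from a $1+o(1)$ factor and an additive term that is polylogarithmic in $n$ for a fixed alphabet. She first learns a few stretches of $S$, and then uses them as components that make a single query perform a long lexicographic comparison.

\subsection{Related Work}

Skiena and Sundaram~\cite{ss}, motivated by DNA sequencing, showed that $1.59n\lg\sigma+2\sigma\lg n+5\sigma$ subsequence queries reconstruct any string and that $n\lg\sigma$ are necessary. Afshar, Amir, Goodrich and Matias~\cite{aagm}, whose paper is our starting point, lowered the upper bound to $n\lceil\lg\sigma\rceil+2\sigma\lceil\lg n\rceil$. Richomme and Rosenfeld~\cite[Theorem~3.1]{rr} proved the bound $n\lceil\lg\sigma\rceil+\sigma(2+\lfloor\lg(n+1)\rfloor)$. These two bounds leave a gap linear in $n$ unless $\sigma$ is a power of two.

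Afshar \textit{et al.}~\cite{aagm} also showed that structure helps. For a periodic string with smallest period $\pi$, they use $2|\pi|\lceil\lg\sigma\rceil+2\sigma\lceil\lg n\rceil$ subsequence queries, against a lower bound of $|\pi|\lg\sigma$. They asked for matching bounds, and for algorithms that handle edit, swap and interchange errors, covers, and Lempel--Ziv compression. We address these questions for subsequence queries.

\subsubsection{Substring Queries}
Fici, Prezza and Venturini~\cite{fpv} treated compression for queries about contiguous substrings. With unrestricted computation, they reconstruct a binary string of known length with a number of queries proportional to its compressed size. Their proof uses a lemma of~\cite{ss} that splits any set of such strings in a ratio no worse than $1:4$, so it loses a constant factor. Over large alphabets some loss is unavoidable, since general strings require $\Omega(\sigma n)$ substring queries~\cite{ss}.

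\subsubsection{Restricted Questions}
Gilbert and Moore~\cite{gm} showed that comparisons find an element of an ordered set within two questions of the information bound. Fredman~\cite{fredman} sorted $n$ items, whose order lies in a known class $\mathcal C$, with $\lg|\mathcal C|+2n$ comparisons. Dagan \textit{et al.}~\cite{dfgm} studied such excess, or \emph{redundancy}, for general sets of questions. In particular, they learn a vector with redundancy one per coordinate. A charge per coordinate is linear in $n$ in our setting, and avoiding it is the main difficulty.

\subsection{Our Results}

Let $\mu$ be any known prior, let $\mu(S)>0$, and let $n=|S|$ be unknown. With unrestricted computation, each of the following numbers of subsequence queries suffices to reconstruct $S$ deterministically:
\begin{itemize}
\item $(1+O(1/\lg\lg n))\,\tau+O(\sigma^2\lg^5n)$, which is our main result;
\item $\tau+O(\sigma^2\sqrt n\lg^4n)$, which is sharper when $\tau$ is large;
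\item $7\tau+8\sigma$, which is sharper when $\tau$ is small or $\sigma$ is large.
\end{itemize}
These have the following consequences:
\begin{itemize}
\item A class $\mathcal C$ of length-$n$ strings has query complexity $(1+o(1))\lg|\mathcal C|$ whenever $\lg|\mathcal C|=\omega(\sigma^2\lg^5n)$.
\item A string with unknown period $\pi$ can be reconstructed with $(1+o(1))|\pi|\lg\sigma+O(\sigma^2\lg^5n)$ queries. Each edit, swap or interchange error adds $O(\lg(\sigma n))$ queries.
\item For fixed $\sigma$, any string can be reconstructed in polynomial time with $n\lg\sigma+O(\sqrt n\lg^4n)$ queries.
\end{itemize}

\subsection{Preliminaries}

The alphabet has $\sigma\ge2$ letters, and $\lg$ is the base-$2$ logarithm. In asymptotic bounds we read $n$ as $\max(n,4)$. Hidden constants are absolute unless $\sigma$ is said to be fixed. The \emph{projection} of a string on a set of letters is obtained by deleting all other letters. An integer $d\ge1$ is a \emph{period length} of a sequence $(x_i)$ if $x_i=x_{i+d}$ whenever both terms exist.

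\begin{lemma}[Periodicity Lemma~\cite{fw}]\label{lem:fw}
If a sequence of length at least $d+d'$ has period lengths $d$ and $d'$, then it has period length $\gcd(d,d')$.
\end{lemma}

Our algorithms maintain a set $V$ of \emph{candidates}, which starts as the support of $\mu$ and always contains $S$. A quantity is \emph{known} if it has the same value for all candidates. Let $f$ map $V$ to a finite ordered set or to the nonnegative integers. We call $f$ \emph{searchable} if, for each $t$, at most one subsequence query decides whether $f(S)\le t$, given that $S\in V$. A \emph{search} finds $f(S)$ and replaces $V$ by $V'=\{X\in V:f(X)=f(S)\}$. A single query is a special case.

\begin{lemma}[Gilbert and Moore~\cite{gm}]\label{lem:gm}
A search can be done with at most $\lg(\mu(V)/\mu(V'))+2$ queries.
\end{lemma}

\begin{proof}
Divide $[0,1)$ into consecutive half-open intervals, one for each value of $f$ in order, with lengths proportional to the weights of these values. The interval of $f(S)$ has length $\rho=\mu(V')/\mu(V)$. Let $\xi$ be its midpoint. For any $u$, at most one query decides whether $\xi<u$. Locate $\xi$ by bisection, stopping when the current range lies inside the interval of a single value. This has happened once the range has length at most $\rho/2$, which takes $\lceil\lg(1/\rho)\rceil+1$ steps.
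\qed
\end{proof}

The logarithms telescope over successive searches, which gives the following.

\begin{remark}\label{rem:count}
An algorithm that consists of $N$ searches uses at most $\tau+2N$ queries.
\end{remark}

\section{Subsequence Queries with a Prior}

The goal of this section is the theorem below. In all three theorems, $\mu$ is a known prior, $\mu(S)>0$, $\tau=\lg(1/\mu(S))$, $n=|S|$ is unknown, and the algorithm is deterministic with unrestricted computation.

\begin{theorem}\label{thm:main}
For every integer $L\ge1$, which may depend on $n$, we can reconstruct $S$ using
\[
\Big(1+\frac{10}{L}\Big)\tau+O(16^L\sigma^2\lg^4n)
\]
subsequence queries. Taking $L=\lceil\frac14\lg\lg n\rceil$ gives $(1+O(1/\lg\lg n))\tau+O(\sigma^2\lg^5n)$.
\end{theorem}

Its algorithm refines one whose number of searches is bounded independently of the prior.

\begin{theorem}\label{thm:sqrt}
We can reconstruct $S$ using $\tau+O(\sigma^2\sqrt n\lg^4n)$ subsequence queries.
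\end{theorem}

If a constant factor may be lost, a short argument is enough.

\begin{theorem}\label{thm:constant}
We can reconstruct $S$ using at most $7\tau+8\sigma$ subsequence queries.
\end{theorem}

We prove these from the simplest to the hardest. Each algorithm begins with $\sigma$ searches that count the letters, using queries of the form $a^t$. From then on, $n$ is known and $V$ is finite.

\subsection{Reconstruction up to a Constant Factor}

We apply the standard halving strategy (see~\cite{angluin}), adding one letter of the alphabet at a time.

\begin{proof}[of Theorem~\ref{thm:constant}]
Suppose that the projection $Y=y_1\cdots y_l$ of $S$ on some letters is known, and let $a$ be a new letter. Write the projection that also includes $a$ as $a^{u_1}y_1\cdots a^{u_l}y_la^{u_{l+1}}$. For $j\le l$, the sum $U_j=u_1+\dots+u_j$ is searchable, since $U_j\ge t$ exactly when $a^ty_j\cdots y_l$ is a subsequence of $S$.

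Take the longest sequence $(x_1,\dots,x_j)$, with $0\le j\le l$, that equals $(u_1,\dots,u_j)$ on candidates of weight more than $\mu(V)/2$. If $j>0$, search for $U_j$ and query $a^{x_1}y_1\cdots a^{x_j}y_jy_{j+1}\cdots y_l$. This query tests whether $u_i\ge x_i$ for all $i\le j$, so the two steps decide whether $S$ agrees with the sequence. If it does not, the weight of $V$ has halved. If it does and $j<l$, search for $U_{j+1}$, after which the weight has halved by the maximality of $j$. If it does and $j=l$, the new projection is known.

The weight can halve at most $\tau$ times. So there are at most $\sigma+3(\tau+\sigma)$ searches, and Remark~\ref{rem:count} gives the bound.
\qed
\end{proof}

Here a search may gain only about one bit. To do better we need searches that gain many bits each.

\subsection{Runs and Tokens}

Fix an ordered pair $(a,b)$ of distinct letters. Let $\gamma_1,\dots,\gamma_m$ be the lengths of the maximal runs of $a$ in the projection of $S$ on $\{a,b\}$. One search, with queries $(ab)^{t-1}a$, finds $m$. Once the run lengths are known for both $(a,b)$ and $(b,a)$, a query with an alternating string tells which letter comes first, and so determines the projection. As is well known (see, e.g.,~\cite{rr}), these projections determine $S$, because they order every two occurrences of letters. It therefore suffices to learn $\gamma$ for each of the $\sigma(\sigma-1)$ ordered pairs.

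We describe queries by the motion of a \emph{token}, whose position is the number of runs used up. An \emph{instruction} is an integer $s\ge1$. It moves a token from position $x$ to the least $y$ with $\gamma_{x+1}+\dots+\gamma_y\ge s$, where $\gamma_i=\infty$ for $i>m$. Every instruction advances a token by at least one, and no token ever overtakes another. Instruction $1$ advances every token by exactly one, and repeating it is called \emph{sliding}.

A \emph{program} is a sequence $s_1,\dots,s_l$ of instructions. By leftmost matching, it takes a token from $0$ to a position at most $m$ if and only if $a^{s_1}ba^{s_2}b\cdots ba^{s_l}$ is a subsequence of $S$. Hence, for any $\theta\le m$, one query decides whether a program started at $0$ ends at a position at most $\theta$: append $m-\theta$ instructions $1$. By reversing the query strings, we can also run programs from right to left, so every construction has a mirror image.

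We learn $\gamma$ in \emph{stages}, one for each power of two $r\le n$, in increasing order. Stage $r$ begins with every $\min(\gamma_i,r)$ known, and it learns
\[
w_i=\min(\gamma_i,2r)\qquad(1\le i\le m).
\]
It uses only instructions $s\le2r$, which act identically on $\gamma$ and $w$. An index $i$ is \emph{large} if $w_i\ge r$, and \emph{known} if $w_i$ is known. We know which indices are large, and all other indices are known.

\begin{lemma}\label{lem:basic}
Let $J$ be a set of indices, with given integers $1\le c_i\le2r$ for $i\in J$.
\begin{enumerate}
\item[(a)] One query decides whether $w_i\ge c_i$ for all $i\in J$. In particular, one search reads any single entry $w_i$.
\item[(b)] Three searches find the least $i\in J$ with $w_i\ne c_i$, or show that there is none.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), put $c_i=1$ outside $J$. The program $c_1,\dots,c_m$ ends at a position at most $m$ exactly when each instruction advances the token by one.

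For (b), part (a) makes the least $i\in J$ with $w_i<c_i$ searchable. Find it, and if it exists remove it and all later indices from $J$. Now $w_i\ge c_i$ on $J$. Also remove the indices with $c_i=2r$, where equality is forced. It remains to show that, within each parity class of $J$, the least $i$ with $w_i>c_i$ is searchable.

Let $J'$ be a nonempty initial part of a parity class. Consider a reference token that moves as if $w_i=c_i$ on $J'$. For each $i\in J'$ in turn, slide it to $i-1$ and issue $c_i+1$, which takes it to $i+1$. The true token follows it until the first $i\in J'$ with $w_i>c_i$, where it falls behind. It then stays behind, because $w_{i-1}+w_i\ge c_i+1$ for every later $i\in J'$, so a token at or before $i-2$ gets no farther than $i$. Thus some $i\in J'$ has $w_i>c_i$ exactly when the program ends at a position at most $\max J'$.
\qed
\end{proof}

An instruction close to $2r$ may carry a token over many short runs. To control this, we divide a stage into \emph{phases} $h=1,2,4,\dots$. Call $i$ \emph{$h$-readable} if the values $\min(w_t,r)$ sum to at least $2r$ over the $4h$ indices before $i$, and also over the $4h$ indices after $i$. Here an index outside $[1,m]$ contributes $r$. We know which indices have this property, and all of them have it once $4h>m$.

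Phase $h$ learns all $h$-readable indices. There are $O(\lg^2n)$ phases over all stages, and from now on we fix one of them. Call an index \emph{marked} if it was unknown when the phase began. Marked indices are large, and for $h\ge2$ they are not $(h/2)$-readable.

\begin{lemma}\label{lem:marked}
Among any five marked indices, the first and the last differ by more than $2h$. If $h\ge2$, every marked index $i$ has a \emph{light window}: $h$ consecutive indices in $[i-2h,i+2h]\cap[1,m]$ whose entries sum to less than $r$.
\end{lemma}

\begin{proof}
The first claim is trivial for $h=1$. If it failed for $h\ge2$, the middle index would have two large indices within distance $2h$ on each side, and would be $(h/2)$-readable. For the second claim, the $2h$ indices on one side of $i$ contribute less than $2r$. One half of them contributes less than $r$, and so contains no large index and no index outside $[1,m]$.
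\qed
\end{proof}

\subsection{Amplifiers from Aperiodic Segments}

We will store the state of a comparison in the position of the token. Unknown runs can bring different states together, so we need a way to move them apart again.

Consider tokens at positions $x<z$. A \emph{push of size $j\ge0$} for this pair is the instruction
\[
s=1+w_{z+1}+\dots+w_{z+j},
\]
and it is \emph{legal} if $s\le w_{x+1}$. Size $0$ is always legal, and if a size is legal then so is every smaller size. A legal push moves $x$ to $x+1$ and $z$ to $z+j+1$, so their distance grows by $j$. It moves any $y$ with $x<y<z$ into $[y+1,z+j]$, since $w_z+\dots+w_{z+j}\ge s$. Thus a token strictly between the pair stays strictly between.

Write $(p,q]$ for the \emph{segment} of indices $p+1,\dots,q$, and let $\Delta=\lceil h/32\rceil$. A segment $(p,q]$ of known indices is a \emph{forward amplifier} if, for every $1\le k\le4h$, some sequence of legal pushes takes the pair $(p,p+k)$ to a pair at distance $k+\Delta$ without going beyond $q$. We can also stop at any intermediate distance, by shrinking one push. A \emph{backward amplifier} is the mirror image.

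Both directions are needed, since an increasing sequence admits no forward push of positive size. The next lemma shows that, given wide enough margins, only periodicity can block both.

\begin{lemma}\label{lem:dichotomy}
Let $p<u<v<q$, with all of $(p,q]$ known. Suppose that $(p,u]$ and $(v,q]$ each contain at least $40$ marked indices, and that $w_{u+1},\dots,w_v$ has no period length at most $5h$. Then $(p,q]$ is a forward or a backward amplifier.
\end{lemma}

\begin{proof}
Let $P(x)=w_1+\dots+w_x$. Call a map $\alpha$ from an interval of positions to positions \emph{expanding} if, for all $x<x'$ in its domain,
\[
\alpha(x')-\alpha(x)\ge x'-x
\quad\text{and}\quad
P(\alpha(x'))-P(\alpha(x))\ge P(x')-P(x).
\]
Equivalently, $\alpha(x)-x$ and $P(\alpha(x))-P(x)$ are nondecreasing. Compositions of expanding maps are expanding. Suppose that the forward condition fails for $k$ and the backward condition fails for $k'$.

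\smallskip\noindent\textit{Two expanding maps.}
Put $\varphi(p)=p+k$. For $p\le x<q-5h$, let $(x+1,\varphi(x+1))$ be the result of the largest legal push for $(x,\varphi(x))$. The distance never reaches $k+\Delta$. Otherwise a push that reaches exactly this distance would be legal and would end at $x+1+k+\Delta\le q$, contrary to the choice of $k$. Since the next larger push is illegal, $P(\varphi(x+1))-P(\varphi(x))\ge w_{x+1}$. So $\varphi$ is expanding on $[p,q-5h]$. The mirror construction gives an expanding map $\psi$ on $[p+5h,q]$, and
\[
k\le\varphi(x)-x\le k+\Delta-1,\qquad k'\le x-\psi(x)\le k'+\Delta-1 .
\]

\noindent\textit{A composition that moves little.}
Let $d_0=0$. Put $d_{t+1}=d_t+k$ if $d_t\le0$, and $d_{t+1}=d_t-k'$ otherwise. All these numbers lie in $(-4h,4h]$, so two of $d_0,\dots,d_{16}$ differ by less than $h/2$. Follow the steps between these two, applying $\varphi$ for each step up and $\psi$ for each step down. Let $\chi$ be the resulting composition of between $1$ and $16$ maps.

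The actual displacements differ from the steps $+k$ and $-k'$ by at most $16(\Delta-1)<h/2$ in total. Hence every intermediate point is within $9h$ of the starting point. So $\chi$ is defined and expanding on $[p+14h,q-14h]$, and there
\begin{equation}\label{eq:small}
|\chi(x)-x|<h .
\end{equation}
By Lemma~\ref{lem:marked}, this domain contains $[u,v]$.

\smallskip\noindent\textit{The composition fixes every point of $[u,v]$.}
For $h=1$ this is~\eqref{eq:small}. Let $h\ge2$, and suppose that $\chi(x_0)>x_0$ for some $x_0\in[u,v]$. Let $j_1<\dots<j_{40}$ be marked indices in $(v,q]$. By Lemma~\ref{lem:marked}, the light window $(x,x+h]$ of $j_5$ lies strictly between $j_1$ and $j_9$, and $j_9<j_{37}-14h\le q-14h$.

Since $j_1-1\ge x_0$, we have $\chi(j_1-1)\ge j_1$. Therefore
\[
P(\chi(x))-P(x)\ \ge\ P(\chi(j_1-1))-P(j_1-1)\ \ge\ w_{j_1}\ \ge\ r .
\]
But $P(x+h)-P(x)<r$, so $\chi(x)>x+h$, contradicting~\eqref{eq:small}. The mirror argument, in $(p,u]$, excludes $\chi(x_0)<x_0$.

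\smallskip\noindent\textit{Periodicity.}
Let $\alpha\in\{\varphi,\psi\}$ be the first map applied in $\chi$. All the maps are expanding and $\chi$ is the identity on $[u,v]$. So, for $u\le x<v$,
\[
\alpha(x+1)-\alpha(x)=1
\quad\text{and}\quad
P(\alpha(x+1))-P(\alpha(x))=w_{x+1}.
\]
Thus $\alpha(x)=x+d$ on $[u,v]$ for some $d$ with $1\le|d|\le5h$, and $w_{i+d}=w_i$ for all $i\in(u,v]$. Then $|d|$ is a period length of $w_{u+1},\dots,w_v$, a contradiction.
\qed
\end{proof}

To find an aperiodic segment cheaply, we skip along a periodic stretch to its first mismatch, an idea used for substring queries in~\cite{aagm}.

\begin{lemma}\label{lem:build}
Given a segment $(p,e]$, we can use $O(1)$ searches either to make all of it known or to find $q\le e$ such that $(p,q]$ is an amplifier.
\end{lemma}

\begin{proof}
We learn the segment from left to right. If we reach $e$ before the procedure is complete, the first alternative holds.

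Read the first $40$ marked indices, and let $u$ be the last of them. Then read the marked indices in $(u,u+10h]$, of which there are at most $20$ by Lemma~\ref{lem:marked}. If these $10h$ entries have no period length at most $5h$, put $v=u+10h$.

Otherwise let $d\le5h$ be a period length, and predict that it continues up to $e$. Find the first mismatch $v$ by Lemma~\ref{lem:basic}(b), and read $w_v$, so that $w_v\ne w_{v-d}$. Suppose the entries of $(u,v]$ had a period length $d'\le5h$. By Lemma~\ref{lem:fw}, those of $(u,v-1]$ would have period length $\gcd(d,d')$. This would give $w_{v-d}=w_{v-d'}=w_v$, which is false.

In either case, read the first $40$ marked indices after $v$, let $q$ be the last of them, and apply Lemma~\ref{lem:dichotomy}.
\qed
\end{proof}

\subsection{Lexicographic Comparisons}

A \emph{forward station} is a segment of known indices that contains $256+\lg r$ disjoint forward amplifiers. A \emph{backward station} is the mirror image. Apply Lemma~\ref{lem:build} $2(256+\lg r)$ times in succession and take the majority direction. With $O(\lg n)$ searches, this either makes a given segment known or builds a station inside it.

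A comparison in progress has three states: smaller, equal and larger. We represent them by a triple of positions $x<y<z$, whose \emph{shape} is $(y-x,z-y)$. A program \emph{takes} $(x,y,z)$ to $(x',y',z')$ if, for every candidate, it moves $x$ to at most $x'$, moves $y$ to exactly $y'$, and moves $z$ to at least $z'$. Such programs can be concatenated, since tokens never overtake each other.

\begin{lemma}\label{lem:station}
Let $(p,q]$ be a forward station. For each of the shapes $(4h,1)$ and $(1,2)$, some program takes $(p,p+1,p+2)$ to a triple of that shape whose middle position is at most $q$.
\end{lemma}

\begin{proof}
To use an amplifier, we first slide until $x$ is at its left end.

\smallskip\noindent\textit{Shape $(4h,1)$.}
Since $128\Delta\ge4h$, at most $128$ amplifiers suffice to push the pair $(x,z)$ to distance exactly $4h+1$. The middle token stays strictly between them, and its motion depends only on known entries. With at most $128$ further amplifiers, push the pair $(x,y)$ to distance exactly $4h$. Each of these instructions advances $x$ by one and $z$ by at least one, so $z-x\ge4h+1$ continues to hold. This gives the required shape.

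\smallskip\noindent\textit{Shape $(1,2)$.}
Use the first amplifier to push $(x,z)$ to distance $3$. We are done unless the shape is $(2,1)$. In that case, let $p'$ be the left end of the second amplifier. Call $t\in[p'+2,q]$ a \emph{descent} if $w_{t-1}>w_t$. Each amplifier after the first supplies its own descent, because it allows a push of positive size for a pair at distance $1$. So there are at least $\lg r+3$ descents.

We claim that some descent $t$ satisfies
\begin{equation}\label{eq:descent}
w_{t-3}+w_{t-2}>w_t .
\end{equation}
Suppose not, and let $t<t'$ be consecutive descents. If $t'=t+1$, then $w_{t'-2}>w_{t'}$ and~\eqref{eq:descent} holds at $t'$. So $t'\ge t+2$. All entries with indices in $[t-1,t'-1]$ are at least $w_t$, and hence $w_{t'}\ge w_{t'-3}+w_{t'-2}\ge2w_t$. The entry at the last descent is then at least $4r$, which is impossible.

For a descent satisfying~\eqref{eq:descent}, slide to $(t-4,t-2,t-1)$ and issue $w_t+1$, which is at most $w_{t-1}$. This takes the triple to $(t-2,t-1,t+1)$, of shape $(1,2)$.
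\qed
\end{proof}

We can now read many separate bits in one search.

\begin{lemma}\label{lem:lex}
Let $i_1<\dots<i_g$ be $h$-readable indices, and put $i_0=0$. Suppose that for each $j$ there is a forward station $(p_j,q_j]$ with $i_{j-1}\le p_j$ and $q_j<i_j$. Suppose also that every candidate has $w_{i_j}\ge c_j$, for given integers $1\le c_j\le2r$. Let $B_j=1$ if $w_{i_j}=c_j$, and $B_j=0$ otherwise. Then $B=(B_1,\dots,B_g)$, ordered lexicographically, is searchable.
\end{lemma}

\begin{proof}
Omit the indices with $c_j=2r$, whose bits are known. Given a bit vector $\beta$, we build a program that decides whether $B<\beta$. After step $j$ there will be a triple $(x,y,z)$ with the following property. The token is at most at $x$, exactly at $y$, or at least at $z$, according as $(B_1,\dots,B_j)$ is smaller than, equal to, or larger than $(\beta_1,\dots,\beta_j)$. To begin, slide the token to the middle of $(p_1,p_1+1,p_1+2)$.

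In step $j$, write $i=i_j$ and $c=c_j$, and slide to $(p_j,p_j+1,p_j+2)$. Use Lemma~\ref{lem:station} to obtain shape $(4h,1)$ if $\beta_j=0$, and shape $(1,2)$ if $\beta_j=1$. Slide until the middle position is $i-1$, and issue $c+1$. A token at $i-1$ moves to $i+B_j$. For the other tokens there are two cases.
\begin{itemize}
\item If $\beta_j=0$, the triple was $(i-1-4h,\,i-1,\,i)$. The $4h$ entries before $i$ sum to at least $2r\ge c+1$, so the left token ends at or before $i-1$. The right token ends at or after $i+1$. The property holds for $(i-1,i,i+1)$.
\item If $\beta_j=1$, the triple was $(i-2,\,i-1,\,i+1)$. Since $w_{i-1}+w_i\ge c+1$, the left token ends at or before $i$. The right token ends at or after $i+2$. The property holds for $(i,i+1,i+2)$.
\end{itemize}
In both cases the new left position is at most $i_j$, so we can slide on to the next station. At the end, $B<\beta$ if and only if the token is at or before the left position. That position is at most $m$, so this is one query.
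\qed
\end{proof}

Stations are costly, but they can be reused. Call the $h$-readable indices that are still unknown \emph{targets}.

\begin{lemma}\label{lem:layout}
Let $g\ge1$, and let the set $T$ of targets have size at least $7g$. With $O(g\lg n)$ searches we can either make at least $|T|/14$ targets known, or find a \emph{layout}: disjoint sets $W_1,\dots,W_g\subseteq T$ of equal size, whose union $W$ has size at least $|T|/14$, such that Lemma~\ref{lem:lex} or its mirror image applies to any choice of at most one index from each set.
\end{lemma}

\begin{proof}
Let $\lambda=\lfloor|T|/(7g)\rfloor\ge|T|/(14g)$. Divide the first $(6g+1)\lambda$ targets into consecutive groups of size $\lambda$. For each of the $3g$ even-numbered groups, try to build a station in the segment that the group spans. If at least $g$ attempts fail, then $g\lambda$ targets have become known. Otherwise some $g$ stations have the same direction. Take the odd-numbered group that follows each of them in that direction.
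\qed
\end{proof}

\subsection{Reconstruction with Square-Root Redundancy}

Both remaining theorems use Algorithm~\ref{alg:main}, where the parentheses count searches. They differ in the value of $g$ and in the subroutine \textsf{Process}.

\begin{algorithm}[t]
\caption{Learning the run lengths $\gamma$ for one ordered pair of letters.}
\label{alg:main}
\DontPrintSemicolon
\ForEach{stage $r$, and within it each phase $h$}{
  \While{there are at least $7g$ targets}{
    Apply Lemma~\ref{lem:layout} \hfill $(O(g\lg n))$\;
    \lIf{it returns a layout}{\textsf{Process}$(W_1,\dots,W_g)$}
  }
  Read the remaining targets one at a time \hfill $(O(g))$\;
}
\textbf{Output} the sequence $w$ of the last stage, which equals $\gamma$\;
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:sqrt}]
Let $g=\lceil\sqrt n\rceil$. \textsf{Process} learns all of $W$. It keeps a lower bound $c_i$ on each $w_i$, initially $r$. It repeatedly picks one unknown index from each set that still has one, and applies Lemma~\ref{lem:lex}. Each picked index either becomes known or has its lower bound raised by one, so it is picked at most $r$ times. Targets are large, so $|W|\le n/r$. Hence \textsf{Process} makes at most $r|W|/g\le\sqrt n$ searches.

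Each pass of the while loop removes at least a $1/14$ fraction of the targets. A phase therefore has $O(\lg n)$ passes and $O(\sqrt n\lg^2n)$ searches. There are $O(\lg^2n)$ phases for each ordered pair of letters, and Remark~\ref{rem:count} gives the bound.
\qed
\end{proof}

\subsection{Reconstruction with a Polylogarithmic Additive Term}

To use far fewer stations, we let the prior choose what to read. If the sampled bits are hard to predict, reading them gains much information. If they are easy to predict, then so are many bits that were not sampled, and we can verify those all together. This is similar in spirit to the use of conditioning on a random sample to remove correlations~\cite{rt}.

\begin{lemma}\label{lem:round}
Let $\eta=2^{-L}$ and $g=8/\eta^3$. Given a layout with $g$ sets, five searches suffice to reach one of two outcomes:
\begin{enumerate}
\item[(i)] the weight of $V$ is at most $\eta$ times its previous value, or
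\item[(ii)] at least $\eta|W|/4$ indices of $W$ are known.
\end{enumerate}
\end{lemma}

\begin{proof}
Scale the weights so that $\mu(V)=1$ at the start, and keep this scale throughout the proof.

\smallskip\noindent\textit{Step 1: finding lower bounds that are often attained.}
For a vector $c=(c_i)_{i\in W}$, let $V(c)$ be the set of candidates with $w_i\ge c_i$ for all $i\in W$. Call such a candidate \emph{poor} for $c$ if equality holds at fewer than $\eta|W|/2$ indices, and \emph{rich} otherwise. By averaging, there is an $i\in W$ such that the poor candidates with $w_i=c_i$ have weight at most $\eta/2$.

Start from $c^0=(r,\dots,r)$, for which $V(c^0)=V$. As long as $V(c^t)$ is nonempty, obtain $c^{t+1}$ from $c^t$ by adding one at such an index. This takes no queries, and it ends because all entries are at most $2r$. The sets $V(c^t)$ are nested, so by Lemma~\ref{lem:basic}(a) one search finds the last $t$ with $S\in V(c^t)$. Put $c=c^t$. The new candidate set is $V_1=V(c^t)\setminus V(c^{t+1})$, and its poor members have weight at most $\eta/2$.

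\smallskip\noindent\textit{Step 2: reading a sample.}
The \emph{bit} of a candidate at $i\in W$ records whether $w_i=c_i$. For $X,Y\in V_1$, let $\delta(X,Y)$ be the fraction of $W$ on which their bits differ, and let $\delta_j$ be the corresponding fraction of $W_j$. Sample one index from each $W_j$, uniformly and independently. The sets have equal size, so $X$ and $Y$ agree on the sample with probability
\[
\prod_{j=1}^g(1-\delta_j)\le e^{-g\delta(X,Y)}.
\]
Since $\delta e^{-g\delta}\le1/g$ for all $\delta\ge0$, some sample satisfies
\begin{equation}\label{eq:sample}
\sum_{\substack{X,Y\in V_1\\ \text{agreeing on the sample}}}\mu(X)\mu(Y)\,\delta(X,Y)\le\frac1g .
\end{equation}
Fix such a sample, and read its bits with one search by Lemma~\ref{lem:lex}. Let $V_2$ be the new candidate set. If $\mu(V_2)\le\eta$, outcome (i) holds.

\smallskip\noindent\textit{Step 3: verifying predictions.}
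Otherwise the rich members of $V_2$ have weight more than $\eta/2$. By~\eqref{eq:sample}, one of them, $X$, satisfies
\[
\sum_{Y\in V_2}\mu(Y)\,\delta(X,Y)\le\frac{2}{\eta g}=\frac{\eta^2}{4}.
\]
Let $e_i$ be the weight of the members of $V_2$ whose bit at $i$ differs from that of $X$. The sum above is the average of $e_i$ over $W$, so at most $\eta|W|/4$ indices have $e_i>\eta$. As $X$ is rich, the set
\[
J=\{i\in W:\ X\text{ has }w_i=c_i,\text{ and }e_i\le\eta\}
\]
has size at least $\eta|W|/4$. Apply Lemma~\ref{lem:basic}(b) to $J$, using three searches. If it finds a mismatch at $i$, the remaining candidates have weight at most $e_i\le\eta$, which is outcome (i). If it finds none, all of $J$ is known, which is outcome (ii).
\qed
\end{proof}

All the parts of the main theorem are now in place.

\begin{proof}[of Theorem~\ref{thm:main}]
Choose $L$ after counting the letters, and let $\eta$ and $g$ be as in Lemma~\ref{lem:round}. \textsf{Process} applies that lemma repeatedly, to the same layout, until outcome (ii) occurs.

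The weight of $V$ starts at no more than $1$, never increases, and is always at least $\mu(S)=2^{-\tau}$. So outcome (i) occurs at most $\tau/L$ times in the entire reconstruction, over all pairs of letters. These applications make at most $5\tau/L$ searches.

We count the other searches by phase. Each pass of the while loop makes $O(g\lg n)$ of them and removes at least an $\eta/56$ fraction of the targets. A phase therefore has $O(\eta^{-1}\lg n)$ passes and $O(\eta^{-4}\lg^2n)$ such searches. Summing over $O(\lg^2n)$ phases and $\sigma(\sigma-1)$ ordered pairs, the total number of searches is
\[
N\le\frac{5\tau}{L}+O(16^L\sigma^2\lg^4n).
\]
Remark~\ref{rem:count} completes the proof.
\qed
\end{proof}

\section{General, Periodic and Compressible Strings}

In this section, write $F(\tau)=(1+O(1/\lg\lg n))\tau+O(\sigma^2\lg^5n)$ for the bound of Theorem~\ref{thm:main}. Computation is unrestricted except in Corollary~\ref{cor:poly}.

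\begin{corollary}
For every known nonempty class $\mathcal C$ of length-$n$ strings, the optimal worst-case number of subsequence queries lies between $\lg|\mathcal C|$ and $F(\lg|\mathcal C|)$.
\end{corollary}

\begin{proof}
A decision tree needs $|\mathcal C|$ leaves. For the upper bound, let $\mu$ be uniform on $\mathcal C$.
\qed
\end{proof}

Some additive dependence on $\sigma$ is necessary, because the class of one-letter strings requires $\sigma-1$ queries. We can also return to Alice and Bob.

\begin{corollary}\label{cor:code}
Fix a prefix-free binary code for strings, or a deterministic strategy that identifies strings by arbitrary yes/no questions. Let $q(S)$ be the length of the codeword of $S$, or the number of questions asked on $S$. Then one algorithm reconstructs every $S$ with at most $F(q(S))$ subsequence queries.
\end{corollary}

\begin{proof}
By Kraft's inequality, $\mu(S)=2^{-q(S)}$ is a prior.
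\qed
\end{proof}

This covers the kinds of structure proposed in~\cite{aagm}.

\begin{corollary}
One algorithm, given none of the parameters below, reconstructs $S$ with $F(q)$ subsequence queries, where $q$ is the least of the following values that apply:
\begin{enumerate}
\item $|\pi|\lg\sigma+O((d+1)\lg(\sigma n))$, if $S$ arises from a prefix of $\pi\pi\pi\cdots$, with $|\pi|\le n$, by $d\le n$ substitutions, insertions, deletions, swaps or interchanges;
\item $|U|\lg\sigma+O(k\lg n)$, if $k$ occurrences of a string $U$ cover every position of $S$;
\item $O(z\lg(\sigma n))$, if the Lempel--Ziv parsing~\cite{lz} of $S$ has $z$ phrases.
\end{enumerate}
\end{corollary}

\begin{proof}
Encode the case, $n$ and the numerical parameters by self-delimiting integers. Then write $\pi$ or $U$, if present, as a single number in base $\sigma$. Finally, list the operations, the occurrences or the phrases. Give each string its shortest such description, and apply Corollary~\ref{cor:code}.
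\qed
\end{proof}

For $d=0$ and $|\pi|\lg\sigma=\omega(\sigma^2\lg^5n)$, the first case matches the lower bound of~\cite{aagm} up to a factor of $1+o(1)$. For general strings, the optimal leading term can be reached efficiently.

\begin{corollary}\label{cor:poly}
For every fixed $\sigma$, a deterministic polynomial-time algorithm reconstructs any string of unknown length $n$ with $n\lg\sigma+O(\sqrt n\lg^4n)$ subsequence queries.
\end{corollary}

\begin{proof}
Count the letters by doubling and binary search, with $O(\lg n)$ queries. Apply Theorem~\ref{thm:sqrt} with $\mu$ uniform on the strings having these counts, so that $\tau\le n\lg\sigma$. Postpone to the end the queries that find the first letter of each projection.

Every set whose weight is needed is then a disjoint union of polynomially many sets of the following form: for some ordered pairs of letters, the number of runs is prescribed and each run length is confined to an interval. In particular, fixing a prefix of the vector $B$ in Lemma~\ref{lem:lex} imposes constraints of this form. Such a set can be counted in time $n^{O(\sigma^2)}$ by dynamic programming over prefixes. The state records the letter counts and, for each ordered pair, the number of runs begun and the length of the current run.

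These counts show which indices are known. They also locate each bisection point in Lemma~\ref{lem:gm}, one bit at a time in a lexicographic search. Finally, the direction and the pushes of an amplifier are found by reachability among pairs of positions.
\qed
\end{proof}

\section{Conclusion and Open Questions}

For every prior, subsequence queries come within a factor of $1+o(1)$ of the information-theoretic bound, up to an additive $O(\sigma^2\lg^5n)$ term. The proof uses both sides of periodicity: a periodic stretch can be learned with a constant number of searches, and an aperiodic stretch helps to learn the rest.

We do not know the true redundancy. Do $\tau+(\lg n)^{O(1)}$ queries always suffice over a fixed alphabet? Can the factor $\sigma^2$, which comes from treating pairs of letters separately, be lowered to $\sigma$?

The algorithm of Theorem~\ref{thm:main} computes weights of large sets of candidates, and we have not bounded its running time. It would be useful to reach the same leading constant in polynomial time for a practical compressor.

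Finally, substring queries cannot match our bound over large fixed alphabets. We do not know whether they can do so for every prior on binary strings.

\end{document}
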